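\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Price of Non-preemption\\ for Clique Instances of the Speed-scaling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jobs with given works, release dates and deadlines have to be executed on $m$ identical processors,
each of which draws power $s^{\alpha}$ at speed $s$, where $\alpha>1$.
We study clique instances, in which all jobs are active at a common time,
and we ask by what factor the minimum energy can grow when preemption and migration are forbidden.
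Bampis, Lucarelli and Nemparis bounded this factor by $(4-\frac{2}{m})^{\alpha-1}$.
For $m\geq 2$, we give a polynomial-time algorithm that removes all preemptions
while multiplying the speed of each job by $\frac{3m}{m+1}$,
and we construct instances showing that no smaller multiplier always suffices.
The worst-case energy ratio is thus at most $(\frac{3m}{m+1})^{\alpha-1}$.
This bound is exact for two processors, and it is within a factor $m+1$ of the truth in general.
When $\alpha$ is fixed and $m$ tends to infinity, we show that the worst-case ratio tends to $2^{\alpha-1}$ if $\alpha\leq 2$,
and that for every $\alpha$ its limit points are within absolute constant factors of $3^{\alpha}/\alpha$.
\end{abstract}

\section{Introduction}

A speed-scalable processor saves energy by running slowly whenever the deadlines permit.
In the model of Yao, Demers and Shenker~\cite{YDS}, running at speed $s(t)$ costs energy $\int s(t)^{\alpha}\,dt$, for a constant $\alpha>1$.
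Each job $j$ of a set $\mathcal{J}$ has a work $w_j>0$, which must be done within its \emph{active interval} $[r_j,d_j]$.
If jobs may be interrupted and resumed, possibly on another processor, then a schedule of minimum energy
on $m$ identical processors can be found in polynomial time.
We call such schedules \emph{preemptive}.
If interruptions are forbidden, the problem is $\mathcal{NP}$-hard.

Bampis, Lucarelli and Nemparis~\cite{BLN} approached the non-preemptive problem by transforming an optimal preemptive schedule.
They showed that the loss is unbounded in general, but bounded for several families of instances.
One of these is the family of \emph{clique} instances, whose active intervals have a common point.
It contains the \emph{pure-laminar} instances, whose active intervals are nested,
and the instances with a common release date or a common deadline.

Their algorithm for clique instances has two steps.
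It first sends each job to one side of the common point, which may double its speed.
It then removes the preemptions on each side, which multiplies the speeds by $2-\frac1m$.
For large $m$, each step taken alone needs a factor close to $2$.
We ask whether the two losses must multiply, and how far any transformation of this kind can go.
To this end, let $\rho(m,\alpha)$ be the supremum, over all clique instances on $m$ processors,
of the optimal non-preemptive energy divided by the optimal preemptive energy.
We call it the \emph{price of non-preemption}.

\subsection{Related work}

The preemptive problem, denoted $S|r_j,d_j,pmtn|E$, is solved in polynomial time in~\cite{AAG,ABKL}.
The non-preemptive problem is $\mathcal{NP}$-hard on one processor~\cite{AH},
and on several processors even when all active intervals coincide~\cite{AMS}.
The algorithms of~\cite{BLN} have ratio $(2-\frac1m)^{\alpha-1}$ for a common release date or deadline,
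and $(4-\frac2m)^{\alpha-1}$ for $S|\mbox{clique}|E$.
Both ratios are relative to the preemptive optimum.
The first one was later extended to agreeable instances, where deadlines are ordered like release dates~\cite{BKLLN}.
To our knowledge, the second one has remained both the best bound on $\rho(m,\alpha)$
and the best polynomial-time ratio for multiprocessor clique instances with arbitrary works.

Later algorithms for general instances compare themselves with stronger lower bounds.
The polynomial-time multiprocessor algorithms of~\cite{CLMM,BLL} have ratios that grow with $w_{\max}/w_{\min}$.
Quasi-polynomial-time approximation schemes were given by Huang and Ott~\cite{HO} for laminar instances on one processor,
and announced by Im and Shadloo~\cite{IS} for the general problem.
These results do not determine the distance between the two optima.

Similar questions have been studied for fixed processing times.
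If all jobs have the same active interval, the speed-up needed to remove preemptions is exactly $\frac{2m}{m+1}$~\cite{BS}.
For arbitrary active intervals, Megow and Zondervan~\cite{MZ} recently proved that migration can be removed
by using $2m-1$ processors, or by doubling the speed.
Their schedules still preempt jobs.
Our examples show that doubling the speed does not suffice to remove preemptions from clique instances when $m\geq3$.

\subsection{Our contribution}

Let $\sigma_m=\frac{3m}{m+1}$.
In Section~\ref{sec:lower} we construct pure-laminar instances that bound $\rho(m,\alpha)$ from below.
In Section~\ref{sec:clique} we give, for $m\geq2$, a polynomial-time algorithm that removes all preemptions from a clique instance
at the cost of multiplying each speed by $\sigma_m$.
This multiplier is optimal for every $m\geq 2$.
In terms of energy, the two sections give
\[
\max\Big\{2^{\alpha-1},\ \frac{\sigma_m^{\alpha-1}}{m+1}\Big\}\ \leq\ \rho(m,\alpha)\ \leq\ \sigma_m^{\alpha-1}
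\qquad (m\geq2,\ \alpha>1).
\]
In particular $\rho(2,\alpha)=2^{\alpha-1}$, and $\sigma_m$ is the exact base of the exponential growth of $\rho(m,\alpha)$ in $\alpha$.

The instances that force the multiplier $\sigma_m$ force it on only a few of their jobs, which leaves room to save energy on the others.
In Section~\ref{sec:many} we exploit this when $\alpha$ is fixed and $m\to\infty$.
For $\alpha\leq2$ the price tends to $2^{\alpha-1}$, so in the limit the second loss of~\cite{BLN} can be avoided entirely.
This is impossible for $\alpha\geq9$, and the right order of growth in the limit is $3^{\alpha}/\alpha$.
The same argument gives the order $2^{\alpha}/\alpha$ for a common release date or deadline.
Table~\ref{tbl:results} collects the bounds.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Instances & Upper bound of \cite{BLN} & Our upper bound & Lower bound\\
\hline\hline
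clique, $m=2$ & $3^{\alpha-1}$ & $2^{\alpha-1}$ & $2^{\alpha-1}$\\
clique, $m\geq3$ & $(4-\frac2m)^{\alpha-1}$ & $\sigma_m^{\alpha-1}$ & $\sigma_m^{\alpha-1}/(m+1)$\\
\hline
clique, $m\to\infty$, $\alpha\leq2$ & $4^{\alpha-1}$ & $2^{\alpha-1}$ & $2^{\alpha-1}$\\
clique, $m\to\infty$, $\alpha=3$ & $16$ & $5.55$ & $4$\\
clique, $m\to\infty$ & $4^{\alpha-1}$ & $O(3^{\alpha}/\alpha)$ & $3^{\alpha-1}/(\mathrm{e}\alpha)$\\
$r_j=0$ or $d_j=d$, $m\to\infty$ & $2^{\alpha-1}$ & $O(2^{\alpha}/\alpha)$ & $2^{\alpha}/(\mathrm{e}\alpha)$\\
\hline
\end{tabular}
\caption{Bounds on the price of non-preemption.}
\label{tbl:results}
\end{center}
\end{table}

The lower bounds limit every analysis that compares with the preemptive optimum; they are not hardness results.
The upper bounds for $m\to\infty$ assert that good schedules exist, and we make no claim about the time needed to find them.
The exact value of $\rho(m,\alpha)$ for $m\geq3$ remains open, and so does its exact limiting value for $\alpha>2$.

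\subsection{Notation and Preliminaries}

We shift time so that $0$ lies in every active interval, and we write $[r_j,d_j]=[-a_j,b_j]$ with $a_j,b_j\geq0$.
The times before $0$ form the \emph{left} side and those after $0$ the \emph{right} side.
The energy of a schedule $\mathcal{S}$ is $E(\mathcal{S})$.
We write $\mathcal{S}_{pr}$ and $\mathcal{S}^*$ for an optimal preemptive and an optimal non-preemptive schedule.
By convexity we may assume that each job runs at a constant speed,
so a job with total execution time $e_j$ consumes energy $w_j^{\alpha}/e_j^{\alpha-1}$.
For a set $X$ of jobs we put $e(X)=\sum_{j\in X}e_j$, and similarly for other quantities.
We abbreviate $X\cup\{j\}$ and $X\setminus\{j\}$ to $X+j$ and $X-j$, and $\max\{x,0\}$ to $x^+$.

We use McNaughton's rule~\cite{McN}: jobs whose execution times are at most $t$ each, and at most $mt$ in total,
fit preemptively on $m$ processors in an interval of length $t$.
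We also need the following necessary condition.

\begin{proposition}\label{prop:volume}
Let $e_j$ be the execution times in a preemptive schedule of a clique instance, and let $X$ be a set of at least $m$ jobs.
Let $P\subseteq X$ consist of $m$ jobs with the largest $a_j$, and $Q\subseteq X$ of $m$ jobs with the largest $b_j$.
Then $e(X)\leq a(P)+b(Q)$.
\end{proposition}
\begin{proof}
At a time $t>0$, the number of running jobs of $X$ is at most
$\min\{m,|\{j\in X:b_j\geq t\}|\}=|\{j\in Q:b_j\geq t\}|$.
The integral of this quantity is $b(Q)$. The left side is symmetric.
\end{proof}

\section{Lower Bounds for Pure-laminar Instances}
\label{sec:lower}

Call a non-preemptive schedule \emph{split} if every job runs entirely on one side of $0$.
On one processor, a very short job can prevent a long one from running across a given time, as in~\cite[Proposition~2]{BLN}.
On several processors this fails, since all the short jobs can be put on the same processor.
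We therefore repeat one instance at many scales, with the same energy at each scale.
All but $m$ of the copies must then be scheduled essentially as split schedules.

\begin{proposition}\label{prop:scales}
Let $n\geq m$, and let $a,b\in[\frac13,\frac23]$ with $a+b=1$.
Let $E_0$ be the minimum energy of a split schedule of $n$ unit-work jobs with active interval $[-a,b]$.
Then the supremum of $E(\mathcal{S}^*)/E(\mathcal{S}_{pr})$ over pure-laminar instances on $m$ processors
is at least $E_0\,m^{\alpha-1}/n^{\alpha}$.
\end{proposition}
\begin{proof}
Take $D>1$ and an integer $N>m$.
For $\ell=1,\ldots,N$, \emph{level} $\ell$ consists of $n$ jobs with active interval $[-aD^{\ell},bD^{\ell}]$ and work $D^{\ell(\alpha-1)/\alpha}$.
This instance is pure-laminar.

A preemptive schedule can execute level $\ell$ in $[-aD^{\ell},-aD^{\ell-1}]\cup[bD^{\ell-1},bD^{\ell}]$,
running each job for a fraction $m/n$ of both intervals.
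Their total length is $(1-1/D)D^{\ell}$, and hence
\[
E(\mathcal{S}_{pr})\leq N(1-1/D)^{1-\alpha}\,n^{\alpha}/m^{\alpha-1}.
\]

Now take a non-preemptive schedule. For each processor in use, mark the lowest level of which it executes a job.
At least $N-m$ levels stay unmarked; let $\ell$ be one of them, and put $\lambda=1+2/D$.
A processor that executes a job of level $\ell$ also executes a lower-level job, inside $[-aD^{\ell-1},bD^{\ell-1}]$.
The level-$\ell$ jobs that precede this job on the processor take total time at most $aD^{\ell}+bD^{\ell-1}\leq\lambda aD^{\ell}$.
Similarly, those that follow it take total time at most $\lambda bD^{\ell}$.
Divide the execution times of level $\ell$ by $\lambda D^{\ell}$ and replace its works by $1$.
The jobs now fit in a split schedule within $[-a,b]$, and their energy has been multiplied by $\lambda^{\alpha-1}$.
Therefore
\[
E(\mathcal{S}^*)\geq (N-m)\,\lambda^{1-\alpha}E_0 .
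\]
It remains to let $D$ and $N$ tend to infinity.
\end{proof}

\begin{theorem}\label{thm:lower}
For all integers $m,k\geq1$ and all $\alpha>1$,
\[
\rho(m,\alpha)\geq 2^{\alpha-1}
\qquad\mbox{and}\qquad
\rho(m,\alpha)\geq\frac{k}{m+k}\Big(\frac{3m}{m+k}\Big)^{\alpha-1}.
\]
Both bounds hold already for pure-laminar instances.
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:scales} twice.
For $n=m$ and $a=b=\frac12$, each job of a split schedule runs for time at most $\frac12$, so $E_0\geq m\,2^{\alpha-1}$.
For $n=m+k$, $a=\frac23$ and $b=\frac13$, each processor executes at most one job for longer than $\frac13$.
At least $k$ jobs thus run for time at most $\frac13$, so $E_0\geq k\,3^{\alpha-1}$.
\end{proof}

The choices $k=1$ and $k=\lceil m/\alpha\rceil$ give, respectively,
\begin{equation}\label{eq:lower}
\rho(m,\alpha)\geq\frac{\sigma_m^{\alpha-1}}{m+1}
\qquad\mbox{and}\qquad
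\liminf_{m\to\infty}\rho(m,\alpha)\geq\frac{3^{\alpha-1}}{\alpha(1+1/\alpha)^{\alpha}}\geq\frac{3^{\alpha-1}}{\mathrm{e}\alpha}.
\end{equation}
The last quantity exceeds $2^{\alpha-1}$ for all $\alpha\geq9$.

\section{Clique Instances}
\label{sec:clique}

In this section $m\geq2$, so that $\sigma_m\geq2$.
Let $e_j$ be the execution times in a preemptive schedule of a clique instance, and set $p_j=e_j/\sigma_m$.
We construct a split schedule in which job $j$ runs for time exactly $p_j$.
Unlike~\cite{BLN}, we do not look at the side on which the preemptive schedule executes a job.
We use instead its left and right \emph{laxities}
\[
u_j=a_j-p_j \qquad\mbox{and}\qquad v_j=b_j-p_j,
\]
which may be negative.

On each side we use list scheduling~\cite{Graham}, moving away from time $0$.
To estimate the smallest processor load, define for a set $X$ of jobs and an integer $q\geq1$
\[
h_q(X)=\min\Big\{\frac{p(X\setminus R)}{q-|R|}\ :\ R\subseteq\mathcal{J},\ |R|<q\Big\}.
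\]
The minimum is attained when $R$ is a set of longest jobs of $X$, so it can be computed by sorting.

\begin{proposition}\label{prop:h}
The function $h_q$ has the following properties.
\begin{enumerate}
\item[(i)] It is monotone under inclusion, and $h_q(X)=0$ if $|X|<q$.
\item[(ii)] In every assignment of $X$ to $q$ processors, some processor has load at most $h_q(X)$.
\item[(iii)] If $X$ and $Y$ are disjoint, then $h_q(X)+h_q(Y)\leq h_q(X\cup Y)$.
\item[(iv)] If $q\geq2$, then $h_q(X)\leq h_{q-1}(X-i)$ for every job $i\in\mathcal{J}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Property~(i) is immediate.
For~(ii), at least $q-|R|$ processors receive no job of $R$, and their total load is at most $p(X\setminus R)$.
For~(iii), use for both $X$ and $Y$ the set $R$ that is optimal for $X\cup Y$.
For~(iv), add $i$ to the set $R$ that attains $h_{q-1}(X-i)$.
\end{proof}

A \emph{left obstacle} is a nonempty set $A$ of jobs such that $u_i<h_m(A-i)$ for every $i\in A$.
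A \emph{right obstacle} is defined in the same way, with $v_i$ in place of $u_i$.

\begin{proposition}\label{prop:peel}
Given a set $X$ of jobs, we can in polynomial time find a left obstacle contained in $X$, if there is one,
and otherwise schedule $X$ non-preemptively on the left side with execution times $p_j$.
The same holds for the right side.
\end{proposition}
\begin{proof}
Start with $Y=X$. As long as some $i\in Y$ satisfies $u_i\geq h_m(Y-i)$, delete it from $Y$.
If the process stops at a nonempty set, this set is a left obstacle.
Conversely, by monotonicity, no job of a left obstacle can be the first of that obstacle to be deleted.
Hence all jobs are deleted exactly when $X$ contains no left obstacle.

In this case, consider the jobs in the reverse order of deletion and put each on a least loaded processor.
By Proposition~\ref{prop:h}(ii), job $i$ finds there a load $t\leq u_i$.
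It can therefore run in $[-t-p_i,-t]\subseteq[-a_i,0]$.
\end{proof}

\algo{Split} first tries to put each job on the left.
Whenever this creates an obstacle, the job of the obstacle with the largest right laxity is moved to the right, where it stays.
We will prove that these moves never create a right obstacle.

\begin{algorithm}[h!]
\algo{Split}
\begin{algorithmic}[1]
\STATE Compute an optimal preemptive schedule, and from it the values $p_j$, $u_j$ and $v_j$;
\STATE Set $\mathcal{L}=\mathcal{R}=\emptyset$;
\FOR {each job $j$, in non-decreasing order of $u_j$}
\STATE Add $j$ to $\mathcal{L}$;
\WHILE {$\mathcal{L}$ contains a left obstacle $A$}
\STATE Choose $k\in A$ with the largest $v_k$, and move it from $\mathcal{L}$ to $\mathcal{R}$;
\ENDWHILE
\ENDFOR
\STATE Schedule $\mathcal{L}$ on the left and $\mathcal{R}$ on the right, using Proposition~\ref{prop:peel};
\RETURN the union of the two schedules;
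\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
The set $\mathcal{R}$ never contains a right obstacle.
This remains true if Line~1 uses an arbitrary feasible preemptive schedule.
\end{proposition}
\begin{proof}
Suppose that a right obstacle first appears in the iteration of job $j$, when job $k$ of the left obstacle $A$ is moved.
The right obstacle contains $k$, so we can write it as $B+k$ with $B$ disjoint from $A$.
Let $X=A\cup B$.
We have $j\in A$, because $\mathcal{L}$ contained no left obstacle when the iteration began.
By the order of the jobs, each $i\in B$ satisfies $u_i\leq u_j<h_m(A-j)\leq h_m(A)$.
By the choice of $k$, each $i\in A$ satisfies $v_i\leq v_k<h_m(B)$.
Together with the definition of an obstacle, this gives
\begin{equation}\label{eq:blocked}
u_i<h_m(A-i)\ \ (i\in X),\qquad
v_i<h_m(B)\ \ (i\in A),\qquad
v_i<h_m(B+k-i)\ \ (i\in B).
\end{equation}
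If $|X|\leq m$, then $A-k$ and $B$ both have fewer than $m$ jobs.
Then $u_k<0$ and $v_k<0$, so $a_k+b_k<2p_k\leq e_k$, which is impossible.
Hence $|X|>m$.

We claim that any two distinct jobs $i,i'\in X$ satisfy
\begin{equation}\label{eq:pair}
u_i+v_{i'}<h_{m-1}(X-i-i').
\end{equation}
Indeed, (\ref{eq:blocked}) and Proposition~\ref{prop:h}(iv) give $u_i<h_{m-1}(Y)$ and $v_{i'}<h_{m-1}(Y')$, where
\[
(Y,Y')=
\begin{cases}
(A-i-i',\ B-i) & \mbox{if } i'\in A,\\
(A-i,\ B-i') & \mbox{if } i\in A \mbox{ and } i'\in B,\\
(A-k,\ B+k-i-i') & \mbox{if } i,i'\in B.
\end{cases}
\]
In each case $Y$ and $Y'$ partition $X-i-i'$, so the claim follows from Proposition~\ref{prop:h}(iii).

Let $P,Q\subseteq X$ be as in Proposition~\ref{prop:volume}, and put $F=a(P)+b(Q)$.
Enumerate $P=\{i_1,\ldots,i_m\}$ and $Q=\{i'_1,\ldots,i'_m\}$ so that every job of $P\cap Q$ has the same index in both lists.
Indices are taken modulo $m$.
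For each $t$, the jobs $i=i_t$ and $i'=i'_{t+1}$ are distinct, and (\ref{eq:pair}) reads
\[
a_i+b_{i'}<p_i+p_{i'}+h_{m-1}(X-i-i').
\]
We bound the last term using three choices of $R$, namely $\emptyset$, $P-i_t-i_{t+1}$ and $Q-i'_t-i'_{t+1}$.
The last two have $m-2$ elements and contain neither $i$ nor $i'$. We obtain
\begin{align*}
(m-1)(a_i+b_{i'})&<p(X)+(m-2)(p_i+p_{i'}),\\
a_i+b_{i'}&<p(X)-p(P-i_t-i_{t+1}),\\
a_i+b_{i'}&<p(X)-p(Q-i'_t-i'_{t+1}).
\end{align*}
Summing each inequality over $t=1,\ldots,m$ yields
\begin{align*}
(m-1)F&<m\,p(X)+(m-2)\big(p(P)+p(Q)\big),\\
F&<m\,p(X)-(m-2)\,p(P),\\
F&<m\,p(X)-(m-2)\,p(Q).
\end{align*}
These add up to $(m+1)F<3m\,p(X)$.
Thus $F<\sigma_m\,p(X)=e(X)$, contradicting Proposition~\ref{prop:volume}.
\end{proof}

\begin{theorem}\label{thm:clique}
For $m\geq2$, \algo{Split} runs in polynomial time and returns a non-preemptive schedule of energy $\sigma_m^{\alpha-1}E(\mathcal{S}_{pr})$.
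It is therefore a $(\frac{3m}{m+1})^{\alpha-1}$-approximation algorithm for $S|\mbox{clique}|E$.
\end{theorem}
\begin{proof}
Each job is moved at most once, so the running time is polynomial.
At the end, $\mathcal{L}$ contains no left obstacle by construction, and $\mathcal{R}$ contains no right obstacle by Proposition~\ref{prop:main}.
Both sets can thus be scheduled.
Every execution time is divided by $\sigma_m$, so the energy is multiplied by $\sigma_m^{\alpha-1}$.
Finally, $E(\mathcal{S}_{pr})\leq E(\mathcal{S}^*)$.
\end{proof}

\begin{corollary}\label{cor:tight}
For every $\alpha>1$, we have $\rho(2,\alpha)=2^{\alpha-1}$.
For every $m\geq2$, the number $\frac{3m}{m+1}$ is the least $s$ with the following property:
every clique instance that is preemptively feasible on $m$ processors of speed $1$
is non-preemptively feasible on $m$ processors of speed $s$.
\end{corollary}
\begin{proof}
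The first statement follows from Theorems~\ref{thm:lower} and~\ref{thm:clique}, as $\sigma_2=2$.
By Propositions~\ref{prop:peel} and~\ref{prop:main}, $s=\sigma_m$ has the stated property.
Conversely, suppose that $s$ has it.
Applying the property with the execution times of $\mathcal{S}_{pr}$ as works shows that $\rho(m,\alpha)\leq s^{\alpha-1}$ for every $\alpha$.
Letting $\alpha\to\infty$ in the first bound of~(\ref{eq:lower}) gives $s\geq\sigma_m$.
\end{proof}

\section{Many Processors}
\label{sec:many}

We now allow different jobs to be sped up by different factors.
A \emph{slot} of job $j$ is a nonempty open interval contained in $(-a_j,0)$ or in $(0,b_j)$.
We look for a random slot for each job, such that the slots are long on average and the expected number of slots containing any given time is at most $m$.
This is the basic interval relaxation considered in~\cite{CLMM}, restricted to split schedules.
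We then draw the slots independently, as in the randomized roundings of~\cite{GNS,BKLLS}.

The main task is to compare the relaxation with the preemptive optimum, and we do this by duality.
A dual solution is a measure $\mu$ that puts prices on time.
We replace it by prices of the same total mass that decrease away from $0$, by taking a concave majorant,
and then we stretch these prices away from $0$ by a factor $1/\gamma$.
A function $g$ will bound from below what a preemptively scheduled job pays at the new prices.

We use three choices of parameters:
\begin{enumerate}
\item[(a)] $\beta=1$, \ $\gamma=\frac45$, \ $g(x)=(x-1)^+/(x+1)$, \ $C=2$;
\item[(b)] $\beta=2$, \ $\gamma=1$, \ $g(x)=c\,(x-1)^+$ with $c=\frac{2}{3\sqrt3}$, \ $C=(1+2c)^3<5.55$;
\item[(c)] $\beta\geq200$, \ $\gamma=1-\frac{24}{\beta}$, \ $g(x)=\min\{1,(x-1-\frac{66}{\beta})^+\}$, \
$C=\frac1\beta(3+\frac{132}{\beta})^{\beta+1}$.
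\end{enumerate}
In each case, for all $x,x'\geq0$ with $y=x+x'>0$,
\begin{equation}\label{eq:g}
g(x)+g(x')+Cy^{-\beta}\geq1 .
\end{equation}
In case~(a), put $s=(x-1)^++(x'-1)^+$. Then $g(x)+g(x')\geq\frac{s}{2+s}\geq1-\frac2y$, since $y\leq2+s$.
In case~(b), $g(x)+g(x')\geq c(y-2)$, and the maximum of $y^2(1+2c-cy)$ is $\frac{4(1+2c)^3}{27c^2}=C$.
In case~(c), put $W=3+\frac{132}{\beta}$. Then $1-g(x)-g(x')\leq(W-y)^+$, and $y^{\beta}(W-y)\leq W^{\beta+1}/\beta$.

\begin{proposition}\label{prop:majorant}
Let $\beta,\gamma,g$ be as in (a), (b) or (c), and let $a>0$.
Let $\mu$ be a finitely supported measure on $(0,\infty)$ with $\mu(I)\geq1-|I|^{-\beta}$ for every nonempty open interval $I\subseteq(0,a)$.
Let $M$ be the least concave majorant of $t\mapsto\mu((0,t])$ on $[0,\infty)$.
Then, for every $x\in[0,a]$,
\[
\Delta:=M(\gamma a)-M(\gamma(a-x))\geq g(x).
\]
\end{proposition}
\begin{proof}
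The function $M$ is non-decreasing and piecewise linear, and $M(t)=\mu((0,t])$ at $t=0$ and at every breakpoint.
In particular $\Delta\geq0$, so we may assume that $x>1$.

For $L\in[0,a]$ let $\Phi(L)=M(a)-M(a-L)$.
This function is convex and piecewise linear, with $\Phi(0)=0$.
Call its breakpoints, together with $0$ and $a$, its \emph{vertices}.
At a vertex $L>0$ we have $\Phi(L)\geq\mu((a-L,a))$.
Cutting this interval into $k$ equal parts shows that
\begin{equation}\label{eq:vertex}
\Phi(L)\geq G(L):=\max_{k=0,1,2,\ldots}k\big(1-(k/L)^{\beta}\big)\qquad\mbox{at every vertex }L,
\end{equation}
where $G(0)=0$.
Consequently, an affine function that lies below $G$ on $[0,a]$ also lies below $\Phi$.
With $L_0=(1-\gamma)a$ and $L_1=L_0+\gamma x$, we have $\Delta=\Phi(L_1)-\Phi(L_0)$.

\medskip\noindent\emph{Case (a).}
We will use the two inequalities
\begin{equation}\label{eq:lines}
\frac{8x}{45}\geq g(x)\qquad\mbox{and}\qquad\frac x5-\frac{8}{125}\geq g(x).
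\end{equation}
They amount to $8x^2-37x+45\geq0$ and $25x^2-108x+117\geq0$, and both discriminants are negative.

Let $\kappa=\Phi(L_0)/L_0$.
By convexity $\Phi(L)\geq\kappa L$ on $[L_0,a]$, and hence
\begin{equation}\label{eq:kappa}
\Delta\geq\tfrac45\kappa x .
\end{equation}
If $\kappa\geq\frac29$, we are done by~(\ref{eq:lines}).
Otherwise $\kappa=(z-1)/z^2$ for some $z\in[1,\frac32)$. Define
\[
a_0=\max\Big\{3,\frac4z\Big\},\qquad
\theta(a)=\frac{1}{z\min\{a,a_0\}},\qquad
\theta_0=\theta(a_0)=\min\Big\{\frac1{3z},\frac14\Big\}.
\]
Note that $\theta(a)\geq\theta_0>\frac29>\kappa$. We claim that
\begin{equation}\label{eq:chord}
G(L)\geq\kappa z+\theta(a)(L-z)\qquad\mbox{for } z\leq L\leq a.
\end{equation}
For $L\leq a_0$, this follows from $G(L)\geq1-\frac1L=\kappa z+\frac{L-z}{zL}$.
For $L>a_0$ we have $\theta(a)=\theta_0$, and we let $k$ be an integer nearest to $L/2$. Since $L>3$, this gives
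\[
G(L)\geq\frac L4-\frac1{4L}\geq\frac23+\frac{L-3}{4}=\kappa z+\frac{3-z}{3z}+\frac{L-3}{4}\geq\kappa z+\theta_0(L-z).
\]

Let $z'=\max\{z,L_0\}$ and $\psi(L)=\kappa z'+\theta(a)(L-z')$.
At points $L\in[L_0,a]$ with $L\leq z'$ we have $\psi(L)\leq\kappa L\leq\Phi(L)$.
At vertices $L>z'$ we have $\psi(L)\leq\Phi(L)$ by~(\ref{eq:vertex}) and~(\ref{eq:chord}).
Hence $\psi\leq\Phi$ on $[L_0,a]$, and $\Delta\geq\psi(L_1)-\kappa L_0$.
If $z'=L_0$, this gives $\Delta\geq\frac45\theta(a)x\geq\frac{8x}{45}$, and we are done. Otherwise it gives
\[
\Delta\geq H(a):=\tfrac45\kappa x+\big(\theta(a)-\kappa\big)\big(\tfrac45x+\tfrac15a-z\big).
\]
Regard $H$ as a function of $a$, with $x$ and $z$ fixed.
It is increasing for $a\geq a_0$.
For $a\leq a_0$ it equals $\frac{4x/5-z}{za}-\frac{\kappa a}{5}$ plus a constant,
so it is non-increasing if $\frac45x\geq z$ and concave otherwise.
As $a\geq x$, either $H(a)\geq H(a_0)$, or else $\frac45x<z$, $x\leq a_0$ and $H(a)\geq H(x)$.

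In the latter case $x<\frac{15}{8}$ and $\Delta\geq H(x)=1-\frac1x-\frac{\kappa x}{5}$.
Adding four times this inequality to~(\ref{eq:kappa}) gives $\Delta\geq\frac{4(x-1)}{5x}$, which is at least $g(x)$ because $x\leq4$.

In the former case $\Delta\geq H(a_0)=\frac45\theta_0x-q$, where $q=(\theta_0-\kappa)(z-\frac{a_0}{5})$.
Suppose first that $z\leq\frac43$.
Then $\theta_0=\frac14$ and $q=(2-z)^2(5z^2-4)/(20z^3)$.
Writing $z=1+t$ with $0\leq t\leq\frac13$, we get
\[
20z^3\big(\tfrac{8}{125}-q\big)=0.28-4.16t+17.84t^2+1.28t^3-5t^4\geq0.28-4.16t+17t^2>0,
\]
the last discriminant being negative. So $\Delta\geq\frac x5-\frac8{125}\geq g(x)$.
Suppose finally that $z>\frac43$.
Then $\theta_0=\frac1{3z}$ and $q=(\theta_0-\frac29)(3-\frac{9}{5z})\leq\frac95(\theta_0-\frac29)$.
The resulting bound on $\Delta$ is affine in $\theta_0\in[\frac29,\frac14]$.
Hence $\Delta\geq\min\{\frac{8x}{45},\frac x5-\frac1{20}\}\geq g(x)$.

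\medskip\noindent\emph{Case (b).}
Here $\Delta=\Phi(x)$, so it suffices to show that $G(L)\geq c(L-1)$ for $L\geq1$.
For $L\leq3$ we have $G(L)\geq1-L^{-2}\geq\frac49(L-1)\geq c(L-1)$.
For $L>3$ we take an integer $k=L/\sqrt3+\delta$ with $|\delta|\leq\frac12$, and get
$G(L)\geq cL-\sqrt3\,\delta^2/L-\delta^3/L^2\geq cL-c$.

\medskip\noindent\emph{Case (c).}
We first show that, for $0\leq L\leq a$,
\begin{equation}\label{eq:minorants}
G(L)\geq0.95L-1\qquad\mbox{and}\qquad G(L)\geq(1-2a/\beta)L-1 .
\end{equation}
The first bound follows by taking $k=\lfloor0.98L\rfloor$, since $0.98^{\beta}<0.03$.
For the second, let $\eta=L^2/\beta$; we prove that $G(L)\geq L-1-2\eta$.
This is trivial if $L<1+\eta$.
Otherwise take $k=\lfloor L-\eta\rfloor\geq1$ and $\xi=L-k\in[\eta,1+\eta]$.
Bernoulli's inequality gives $(L/k)^{\beta}\geq\beta\xi/k$, so $G(L)\geq L-\xi-\eta/\xi$.
The convex function $\xi+\eta/\xi$ is at most $1+2\eta$ at both ends of $[\eta,1+\eta]$, which proves~(\ref{eq:minorants}).

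Both bounds in~(\ref{eq:minorants}) are affine in $L$, so they hold for $\Phi$ too.
By convexity $\Delta\geq\gamma x\,\Phi(L_1)/L_1$, and therefore
\[
\Delta\geq\gamma\Big(0.95x-\frac{x}{L_1}\Big)
\qquad\mbox{and}\qquad
\Delta\geq\gamma\Big(x-\frac{2ax}{\beta}-\frac{x}{L_1}\Big).
\]
Write $L_1=x+s$, where $s=24(a-x)/\beta\geq0$.
If $x\geq3$, the first bound gives $\Delta\geq0.88\cdot1.85>1$.
If $x<3$ and $s\geq1$, then $x/L_1\leq\frac34$, and the first bound gives $\Delta\geq\gamma(x-1)$.
If $x<3$ and $s<1$, then $x/L_1\leq1-\frac s4$ and $\frac{2ax}{\beta}\leq\frac{18}{\beta}+\frac s4$,
so the second bound gives $\Delta\geq\gamma(x-1-\frac{18}{\beta})$.
In the last two cases $\Delta\geq x-1-\frac{18}{\beta}-2(1-\gamma)=x-1-\frac{66}{\beta}$, as required.
\end{proof}

\begin{proposition}\label{prop:fractional}
Let $\beta$ and $C$ be as in (a), (b) or (c).
Let $e_j$ be the execution times in a preemptive schedule of a clique instance on $m$ processors.
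Then each job $j$ has a random slot $I_j$ such that
\[
\sum_j\Pr[t\in I_j]\leq m\quad\mbox{for every time }t,
\qquad
\Ex\big[(e_j/|I_j|)^{\beta}\big]\leq C\quad\mbox{for every job }j.
\]
\end{proposition}
\begin{proof}
We first require the bound for time $t$ only when $t$ lies in a finite set $Z$, which contains $0$ and all release dates and deadlines.
Every slot extends to a slot that has its endpoints in $Z$ and contains the same points of $Z$.
We thus have a finite linear program.

Suppose that it is infeasible.
By Farkas' lemma there are numbers $c_j\geq0$ and a measure $\mu$ on $Z\setminus\{0\}$ such that
\begin{equation}\label{eq:farkas}
\sum_jy_j>C\sum_jc_j+m\,\mu(Z),
\qquad\mbox{where}\quad
y_j=\min_{I\mbox{\scriptsize\ slot of }j}\big(c_j(e_j/|I|)^{\beta}+\mu(I)\big).
\end{equation}
The inequality is strict, so we may assume that all $c_j$, and hence all $y_j$, are positive.
Define $\tau_j$ by $y_j=c_j(e_j/\tau_j)^{\beta}$.
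Then $\mu(I)\geq y_j\big(1-(\tau_j/|I|)^{\beta}\big)$ for every slot $I$ of $j$.

Let $M$ be the least concave majorant of $t\mapsto\mu((0,t])$, and let $f$ be the derivative of $t\mapsto M(\gamma t)$.
The function $f$ is non-negative and non-increasing, and its integral is $\mu((0,\infty))$.
Let the preemptive schedule run job $j$ for time $x_j$ on the right and $x'_j$ on the left.
As $f$ is non-increasing, its integral over the times at which $j$ runs on the right is at least
\[
\int_{b_j-x_j}^{b_j}f(t)\,dt=M(\gamma b_j)-M(\gamma(b_j-x_j))\geq y_j\,g(x_j/\tau_j).
\]
The last inequality is trivial if $b_j=0$.
Otherwise it is Proposition~\ref{prop:majorant}, with time measured in units of $\tau_j$ and mass in units of $y_j$.
At most $m$ jobs run at any time, so $\sum_jy_j\,g(x_j/\tau_j)\leq m\,\mu((0,\infty))$.
The left side is symmetric.
Using~(\ref{eq:g}) and $x_j+x'_j=e_j$, we get
\[
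\sum_jy_j\leq\sum_jy_j\Big(g(x_j/\tau_j)+g(x'_j/\tau_j)+C(\tau_j/e_j)^{\beta}\Big)\leq m\,\mu(Z)+C\sum_jc_j .
\]
This contradicts~(\ref{eq:farkas}), so the program is feasible for every finite $Z$.

We pass to all times by compactness.
Represent a slot by its two endpoints, and allow them to coincide, in which case $(e_j/|I|)^{\beta}=\infty$.
The slots of a job then form a compact space, and the probability measures on it form a weakly compact set.
The indicator of $t\in I$ and the function $(e_j/|I|)^{\beta}$ are non-negative and lower semicontinuous in $I$.
Hence each of the required inequalities defines a closed set of tuples of measures.
Any finitely many of these sets intersect, and so all of them do.
\end{proof}

\begin{proposition}\label{prop:round}
Let $\beta$ and $C$ be as in (a), (b) or (c), and let $1<\alpha\leq\beta+1$.
Then $\limsup_{m\to\infty}\rho(m,\alpha)\leq C^{(\alpha-1)/\beta}$.
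\end{proposition}
\begin{proof}
Consider a clique instance on $m$ processors, with $m$ large, and let $e_j$ be the execution times in $\mathcal{S}_{pr}$.
Put $m'=m-1-\lceil m^{2/3}\rceil$.
Apply McNaughton's rule in each interval during which $\mathcal{S}_{pr}$ runs a fixed set of jobs.
This shows that the execution times $e_jm'/m$ are feasible on $m'$ processors.
Apply Proposition~\ref{prop:fractional} to this schedule, draw the slots $I_j$ independently, and let $s_j=w_j/|I_j|$.
By Jensen's inequality,
\begin{equation}\label{eq:V}
V:=\sum_j\Ex\big[s_j^{\alpha}|I_j|\big]\leq(m/m')^{\alpha-1}C^{(\alpha-1)/\beta}E(\mathcal{S}_{pr}).
\end{equation}

Consider the slots in order of their left endpoints.
If one of the first $m-1$ processors is free throughout $I_j$, run $j$ there at speed $s_j$. Otherwise \emph{reject} $j$.
Condition on $I_j$, and let $t$ be its left endpoint.
If $j$ is rejected, then at least $m-1$ other slots start at or before $t$ and end after $t$.
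For different slots these events are independent.
Their probabilities sum to at most $m'$, as we see by letting $t'$ decrease to $t$ in the bound for time $t'$.
By the Chernoff bound, $j$ is rejected with conditional probability at most $\exp(-m^{1/3}/2)$.

The last processor executes the rejected jobs.
Its speed at time $t$ is the sum of $s_j$ over the rejected jobs with $t\in I_j$.
The rejected jobs with slots on the right are all available at time $0$,
and between time $0$ and any time $d$ the processor does at least the total work of those with deadline at most $d$.
So it can execute them one after the other in order of deadlines.
The left side is symmetric, and we obtain a non-preemptive schedule.

Let $N(t)$ be the number of slots that contain $t$, and let $\chi_j$ be the indicator that $j$ is rejected.
By convexity, the last processor consumes energy at most
\[
\sum_j s_j^{\alpha}\int_{I_j}\chi_j\,N(t)^{\alpha-1}\,dt .
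\]
Given $I_j$ and $t\in I_j$, the variable $N(t)-1$ is a sum of independent indicators with mean at most $m$.
Hence $\Ex[N(t)^{2\alpha-2}\mid I_j]=O(m^{2\alpha-2})$, with a constant that depends only on $\alpha$.
The Cauchy--Schwarz inequality gives
\[
\Ex\big[\chi_jN(t)^{\alpha-1}\mid I_j\big]\leq\delta_m,
\qquad\mbox{where}\quad\delta_m=O\big(m^{\alpha-1}\exp(-m^{1/3}/4)\big).
\]
The expected energy of the whole schedule is therefore at most $(1+\delta_m)V$.
As $\delta_m\to0$ and $m/m'\to1$ independently of the instance, the claim follows from~(\ref{eq:V}).
\end{proof}

\begin{theorem}\label{thm:many}
For $1<\alpha\leq2$, we have $\lim_{m\to\infty}\rho(m,\alpha)=2^{\alpha-1}$.
Moreover, $\limsup_{m\to\infty}\rho(m,3)<5.55$, and there is an absolute constant $K$ such that, for every $\alpha>1$,
\[
\frac{3^{\alpha-1}}{\mathrm{e}\alpha}\leq\liminf_{m\to\infty}\rho(m,\alpha)\leq\limsup_{m\to\infty}\rho(m,\alpha)\leq K\,\frac{3^{\alpha}}{\alpha}.
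\]
\end{theorem}
\begin{proof}
The lower bounds are given by Theorem~\ref{thm:lower} and~(\ref{eq:lower}).
The first two upper bounds are Proposition~\ref{prop:round} with the choices~(a) and~(b).
For $\alpha\geq201$ we use~(c) with $\beta=\alpha-1$, for which $C\leq\mathrm{e}^{45}\,3^{\alpha}/(\alpha-1)$.
For smaller $\alpha$, the bound $3^{\alpha-1}$ implied by Theorem~\ref{thm:clique} is sufficient.
\end{proof}

We have made no attempt to optimize $K$. The same proof applies when only one side is present.

\begin{corollary}
Restrict the definition of $\rho(m,\alpha)$ to instances with a common release date, or to instances with a common deadline.
Then, for every $\alpha>1$, its limit points as $m\to\infty$ lie between $2^{\alpha}/(\mathrm{e}\alpha)$ and $K'\,2^{\alpha}/\alpha$,
for an absolute constant $K'$.
\end{corollary}
\begin{proof}
By symmetry we may assume that $a_j=0$ for all $j$.
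The proof of Proposition~\ref{prop:fractional} then uses~(\ref{eq:g}) only with $x'=0$.
In case~(c), this special case of~(\ref{eq:g}) holds with $C=\frac1\beta(2+\frac{66}{\beta})^{\beta+1}=O(2^{\beta}/\beta)$.
The proof of Proposition~\ref{prop:round} now gives the upper bound for $\alpha\geq201$.
For smaller $\alpha$ the price is bounded by an absolute constant, by Theorem~\ref{thm:clique}.

For the lower bound we use the standard example of $m+k$ unit-work jobs with active interval $[0,1]$, where $k=\lceil m/\alpha\rceil\leq m$.
Here $E(\mathcal{S}_{pr})=m(1+k/m)^{\alpha}$.
By convexity, $\mathcal{S}^*$ puts two jobs on each of $k$ processors, so $E(\mathcal{S}^*)\geq k\,2^{\alpha}$.
As $m\to\infty$, the resulting bound on the ratio tends to $2^{\alpha}/(\alpha(1+1/\alpha)^{\alpha})\geq2^{\alpha}/(\mathrm{e}\alpha)$.
\end{proof}

\end{document}
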